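# On the Limit of the Generalized Convex Hulls of an Infinite Set in an Idempotent Symmetric Convex Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** In [8], $\mathbb B$-convexity was obtained from the $\varphi_p$-convex hulls $Co^p(S)$ by letting $p$ tend to infinity. These hulls are known to converge when $S$ is a compact subset of the nonnegative orthant, and when $S$ is finite, in which case an algebraic formula for the limit was given in [7]. We ask what happens for an infinite subset of the whole space. We prove that $Co^p(S)$ converges to $S$ if and only if $S$ is closed and $\mathbb B$-convex. Thus the fixed sets of [5] are exactly the closed $\mathbb B$-convex sets, and a strict separation theorem follows. We then show that the hulls converge for every subset of $\mathbb R^n$ if and only if $n\le 2$. More strongly, every uniformly bounded sequence of compact $\varphi_p$-convex sets $K_p\subset\mathbb R^d$ is the sequence of sections of the hulls of a single compact subset of $\mathbb R^{d+3}$. The number $3$ is optimal.

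**AMS:** 52A01, 52A30, 14T10

## 1 Introduction

Briec and Horvath [8] obtained $\mathbb B$-convexity by deforming ordinary convexity. Following a scheme of Ben-Tal [3], one raises every coordinate to the power $2p+1$, takes the convex hull, and returns by the inverse map. This produces the $\varphi_p$-convex hull $Co^p(S)$ of a set $S\subset\mathbb R^n$. Its upper Painlevé–Kuratowski limit is denoted $Co^\infty(S)$, and a set is $\mathbb B$-convex when it contains $Co^\infty(A)$ for each of its finite subsets $A$. On the nonnegative orthant this is Max-Times convexity, and the hulls of every compact set converge [8].

Over the whole space, terms of opposite signs cancel, and the limit $\boxplus$ of the deformed additions is neither associative nor continuous. Briec proved that the hulls still converge for two points [4] and for any finite set [6]. He recently described the limit by a multiary algebraic formula [7].

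Two passages of [7] lead to our question. In its Section 3.4 it is observed that, when two points move with $p$, their hull need not converge to the limit hull of their limits. In its Section 4, closed $\mathbb B$-convex sets are contrasted with the *fixed* sets of [5], which are defined by $Co^\infty(S)=S$ and are treated as the more restrictive class. Now, when $S$ is infinite, a point of $Co^p(S)$ is precisely a combination of points that move with $p$. We therefore ask: *does $Co^p(S)$ have a limit when $S$ is infinite, and is this limit $S$ when $S$ is closed and $\mathbb B$-convex?* We have not found this question in the literature.

The second part has a positive answer in every dimension. Every closed $\mathbb B$-convex set, bounded or not, is the limit of its own hulls (Theorem 3.4.1). Hence the two classes compared in [7] coincide. It follows that a closed and a compact $\mathbb B$-convex set are disjoint if and only if, for every large $p$, a $\varphi_p$-hyperplane separates them strictly. Separation at a finite order $p$ was obtained in [7] for polytopes. For closed sets, the separation given there is weak and holds in the limit.

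The first part has a sharp threshold. The hulls of every subset of the plane converge (Theorem 4.1.1). In $\mathbb R^3$, the set of those $p$ for which $0\in Co^p(S)$, with $S$ compact, can be any set of natural numbers, and the limit can fail to exist. With $d$ more coordinates, the $d$-dimensional sections of all the hulls can be prescribed independently (Theorem 4.2.2). Divergence already occurs for the union of two points and a $C^\infty$ arc.

The closest work outside $\mathbb B$-convexity concerns signed tropical convexity. Loho and Végh [12] and Loho and Skomra [11] determine, respectively, the union and the intersection of the tropicalized convex hulls of all lifts of a finite set to Puiseux series. Arbitrary lifts correspond to arbitrary motions of the points. The resulting upper bound is too large here, since it turns the diagonal of a square centered at $0$, which is $\mathbb B$-convex, into the whole square. Our proof has to use the fact that the moving points stay in the given set. We borrow the left sum from [11], the majority principle from Baker and Pixley [2], and a valuation that goes back to Robinson [10].

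Section 2 fixes the notation and the tools. Section 3 proves that closed $\mathbb B$-convex sets are fixed and deduces the separation theorem. Section 4 treats the existence of the limit, first in the plane and then in higher dimensions, and ends with some examples.

## 2 Generalized Convex Hulls and their Limits

### 2.1 $\varphi_p$-Convexity and $\mathbb B$-Convexity

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the supremum norm, and $\mathbf 1$ for the vector of ones. The restriction of a vector $x$ to a set $E$ of indices is $x_E$, extended by zeros when needed. For $p\in\mathbb N=\{0,1,\dots\}$ we put $q=2p+1$ and $\varphi_p(\lambda)=\lambda^q$. Powers and roots of vectors are taken coordinatewise. Let

$$x\stackrel{p}{+}y=(x^q+y^q)^{1/q},\qquad \langle a,x\rangle_p=\Big(\sum_i a_i^qx_i^q\Big)^{1/q},$$

$$Co^p(S)=\big\{X^{1/q}:X\in Co\{x^q:x\in S\}\big\},$$

where $Co$ is the ordinary convex hull. A set is $\varphi_p$-convex if it equals its hull $Co^p$.

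For a sequence of sets $A_p$, the lower limit $\mathrm{Li}\,A_p$ consists of the points $x$ with $\mathrm{dist}(x,A_p)\to0$. The upper limit $\mathrm{Ls}\,A_p$ consists of those for which this holds along a subsequence. Both are closed, and neither changes if the $A_p$ are replaced by their closures. When they agree, their common value is $\mathrm{Lim}\,A_p$.

Put $Co^\infty(S)=\mathrm{Ls}\,Co^p(S)$. A set $C$ is **$\mathbb B$-convex** if $Co^\infty(A)\subset C$ for every finite $A\subset C$. It is **fixed** if $Co^\infty(C)=C$. Since $C\subset Co^p(C)$, this is the same as $\mathrm{Lim}\,Co^p(C)=C$.

### 2.2 The Operation $\boxplus$ and some Derived Operations

For real numbers, and coordinatewise for vectors, let

$$\lambda\boxplus\mu=\lim_{p\to\infty}\lambda\stackrel{p}{+}\mu=\mathrm{sgn}(\lambda+\mu)\max\{|\lambda|,|\mu|\},$$

with $\mathrm{sgn}\,0=0$ (see [4]). This operation is nondecreasing in each variable and commutes with multiplication by any real number. We call $(\lambda,\mu)$ a **tie** if $\lambda=-\mu\ne0$. If $(\lambda_p,\mu_p)\to(\lambda,\mu)$ and $(\lambda,\mu)$ is not a tie, then

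$$\lambda_p\boxplus\mu_p\to\lambda\boxplus\mu\qquad\text{and}\qquad\lambda_p\stackrel{p}{+}\mu_p\to\lambda\boxplus\mu.\tag{1}$$

A set $C$ is **idempotent symmetric convex** if $x\boxplus ty\in C$ for all $x,y\in C$ and $t\in[0,1]$. Every $\mathbb B$-convex set has this property, because $x\boxplus ty$ is the limit of the points $(x\stackrel{p}{+}ty)/(1\stackrel{p}{+}t)$ of $Co^p(\{x,y\})$.

The **left sum** $x\triangleleft y$ of [11] has $i$-th coordinate $x_i$ if $|x_i|\ge|y_i|$, and $y_i$ otherwise. One has $x\triangleleft y=x\boxplus(x\boxplus y)$. If $u,v,w$ have entries $\pm1$, then $(u\boxplus v)\triangleleft w$ is their coordinatewise majority. We need the following case of a theorem of Baker and Pixley [2].

**Lemma 2.2.1.** *Let $I$ be finite and let $V\subset\{-1,1\}^I$ be nonempty and closed under majority. Let $v\in\{-1,1\}^I$. If for all $i,i'\in I$ some element of $V$ agrees with $v$ at $i$ and $i'$, then $v\in V$.*

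**Proof:** We show by induction on the cardinality of $E\subset I$ that some element of $V$ agrees with $v$ on $E$. If $E$ has three distinct elements $i_1,i_2,i_3$, take the majority of three vectors that agree with $v$ on the three sets $E\setminus\{i_r\}$. $\Box$

A **$\boxplus$-cone** is a nonempty set of real vectors that is stable under $\boxplus$ and under multiplication by nonnegative numbers.

**Lemma 2.2.2.** *Let $C\subset\mathbb R^n$ be nonempty, closed and idempotent symmetric convex. There is a closed $\boxplus$-cone $K\subset\mathbb R_+\times\mathbb R^n$ such that $C=\{x:(1,x)\in K\}$.*

**Proof:** The set $K_+=\{(t,tx):t>0,\ x\in C\}$ is stable under $\boxplus$ and positive multiples. Let $K$ be its closure. Since $C$ is closed, $K_+$ is the part of $K$ where the first coordinate is positive. It remains to show that $K$ is stable under $\boxplus$.

Fix $c\in K_+$ and let $u,v\in K$. For small $\varepsilon>0$, the vectors $u$ and $\varepsilon c$ have no tie. By (1), $u_\varepsilon=u\boxplus\varepsilon c$ lies in $K$, hence in $K_+$. For small $\varepsilon$ it equals $u$ on the support of $u$, and it is $O(\varepsilon)$ elsewhere. The same holds for $v_\varepsilon$. Therefore the points $u_\varepsilon\boxplus v_\varepsilon$ of $K_+$ converge to $u\boxplus v$. $\Box$

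### 2.3 An Infinite Exponent

To avoid repeated extractions of subsequences, we use an ultrapower. Fix odd integers $q_k\to\infty$ and a free ultrafilter on $\mathbb N$. Let ${}^*\mathbb R$ be the ordered field of real sequences modulo equality on a set of the ultrafilter. It contains $\mathbb R$ as the constant sequences. All operations, including $\boxplus$ and $\triangleleft$, act termwise. For a set $K$ of real vectors, ${}^*K$ is the set of classes of sequences in $K$.

An element is **finite** if its norm is bounded by a real number. It then has a standard part, denoted $\mathrm{st}$, which is its limit along the ultrafilter.

Let $Q$ be the class of $(q_k)$. If $\Lambda^{1/Q}$ is finite, put $\nu(\Lambda)=|\mathrm{st}(\Lambda^{1/Q})|$. This is a multiplicative form of Robinson's valuation [10]. Since $\mathrm{st}(c^{1/Q})=1$ for every real $c>0$, we have:

- $\nu(\Lambda)$ is nondecreasing in $|\Lambda|$, and $\nu(c\Lambda)=\nu(\Lambda)$ for real $c\ne0$;
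- $\nu(\Lambda+\Lambda')\le\max\{\nu(\Lambda),\nu(\Lambda')\}$, with equality when $\Lambda$ and $\Lambda'$ have the same sign;
- if $\nu(\Lambda')<\nu(\Lambda)$, then $(\Lambda+\Lambda')^{1/Q}$ and $\Lambda^{1/Q}$ have the same standard part.

We call $\Lambda$ **small** if $\nu(\Lambda)<1$. The small elements form an additive group.

## 3 Closed $\mathbb B$-Convex Sets Are Fixed

The difficulty is already visible in the plane. For any $z\in\,]-1,1[^2$, the points $\mathbf 1\stackrel{p}{+}z$ and $(-\mathbf 1)\stackrel{p}{+}z$ converge to $\mathbf 1$ and $-\mathbf 1$, and their $\varphi_p$-midpoint is $z$. Yet $Co^\infty(\{\mathbf 1,-\mathbf 1\})$ is only the diagonal. So one cannot replace the moving points by their limits.

The idea is to exploit the discontinuity of $\boxplus$. If $y$ is close to $\mathbf 1$ and $y_1<s<y_2$, then $y\boxplus(-s\mathbf 1)$ is close to $(-1,1)$, however small $y_2-y_1$ may be. Thus, whenever a closed $\mathbb B$-convex set allows a small perturbation of a cancellation, it also contains a point that records this perturbation at full scale. We shall rewrite a given combination in terms of such points and argue by induction on the dimension.

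### 3.1 Stable Cones and Blocks of Cancelled Coordinates

**Definition 3.1.1.** Let $I$ be a finite set. A **stable cone** is a nonempty set $\mathcal K$ of finite vectors of ${}^*\mathbb R^I$ which contains $tx$, $x\boxplus y$ and $\mathrm{st}\,x$ for all $x,y\in\mathcal K$ and all finite $t\ge0$.

If $K$ is a closed $\boxplus$-cone, the finite elements of ${}^*K$ form a stable cone, whose real vectors are those of $K$.

A *family* always means a list $y^{(1)},\dots,y^{(m)}$, where $m$ is an ordinary positive integer. The **total** $Z$, the **value** $z$ and the **size** $M$ of a family of finite vectors are

$$Z=\sum_j\big(y^{(j)}\big)^Q,\qquad z=\mathrm{st}\big(Z^{1/Q}\big),\qquad M_i=\max_j\big|\mathrm{st}\,y^{(j)}_i\big|.$$

We have $|z_i|\le M_i$. Multiplying the coordinates by nonzero real numbers sends stable cones to stable cones and commutes with taking values. We use this to normalize $M$ and to change signs.

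**Lemma 3.1.2.** *Let $y^{(1)},\dots,y^{(m)}$ be a family in a stable cone $\mathcal K$, with size $M\in\{0,1\}^I$ and value $z$. Put $F=\{i:|z_i|=1\}$ and $J=\{i:|z_i|<M_i\}$. There are a partition of $J$ into blocks and, for each block $B$, a vector $e^B\in\{-1,0,1\}^I$ with support $B$, such that:*

*(a) $z_F+\sum_Bs_Be^B\in\mathcal K$ for all real $s_B\in[-1,1]$.*

*(b) For every $j$ and all $i,i'$ in the same block $B$, the number $(e^B_iy^{(j)}_i)^Q-(e^B_{i'}y^{(j)}_{i'})^Q$ is small.*

*(c) Let $y\in\mathcal K$, let $t\ge\|y\|$ be finite, and let $E$ be a union of blocks. Then $\mathcal K$ contains the vector equal to $tz$ on $F$, to $0$ on $E$, and to $y$ elsewhere.*

**Proof:** Let $V$ be the set of real vectors $v\in\mathcal K$ with $|v_i|=M_i$ for all $i$. It is closed under majority. Write $\bar y^{(j)}=\mathrm{st}\,y^{(j)}$. The vector

$$\bar y^{(j)}\triangleleft\big(\bar y^{(1)}\triangleleft(\cdots\triangleleft\bar y^{(m)})\big)$$

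belongs to $V$ and agrees with $\bar y^{(j)}$ wherever $|\bar y^{(j)}_i|=1$.

A *signed index* is a pair $\alpha=(i,\epsilon)$ with $M_i=1$ and $\epsilon=\pm1$. We write $x_\alpha=\epsilon x_i$ and $-\alpha=(i,-\epsilon)$. Call $\alpha$ and $\beta$ *incompatible* if no $v\in V$ has $v_\alpha=v_\beta=1$.

*Claim. Suppose that $\alpha,\beta$ are incompatible and that $z_\alpha,z_\beta>-1$. Then $Z_\alpha$, $Z_\beta$ and all the numbers $D_j=(y^{(j)}_\alpha)^Q+(y^{(j)}_\beta)^Q$ are small.*

First, $\bar y^{(j)}_\beta=1$ for some $j$. Indeed, $Z_\beta$ has at least one term that is not small, and if all such terms were negative we would have $z_\beta=-1$. Hence some element of $V$ equals $1$ at $\beta$. The same holds for $\alpha$.

Next, each $D_j$ is nonpositive or small. Suppose that $D_j$ is neither, and write $y=y^{(j)}$. By symmetry we may assume that $y_\alpha\ge y_\beta$. Then $y_\alpha+y_\beta>0$ and $D_j\le2y_\alpha^Q$, so $\mathrm{st}\,y_\alpha=1$. The number $s=y_\alpha-(y_\alpha+y_\beta)/Q$ satisfies

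$$-y_\beta<s<y_\alpha,\qquad \mathrm{st}\,s=1.$$

Take $v\in V$ with $v_\beta=1$ and put $w=y\triangleleft sv$. Then $\mathrm{st}\,w\in V$ and $w_\alpha=y_\alpha$. If $|y_\beta|<s$, then $w_\beta=s$. Otherwise $w_\beta=y_\beta\ge s$. So $\mathrm{st}\,w$ equals $1$ at both $\alpha$ and $\beta$, a contradiction.

Finally, each of $Z_\alpha,Z_\beta,-D_1,\dots,-D_m$ is nonnegative or small, and their sum is $0$. Hence they are all small, which proves the claim.

For signed indices whose underlying indices lie in $J$, write $\alpha\sim\beta$ if $(y^{(j)}_\alpha)^Q-(y^{(j)}_\beta)^Q$ is small for every $j$. This equivalence relation is compatible with negation. Moreover $\alpha\not\sim-\alpha$, because $M_i=1$. So the classes come in opposite pairs. Each pair determines a block $B$, and we let $e^B$ be equal to $1$ on the signed indices of one of its two classes. This gives (b).

Let $v=z_F+\sum s_Be^B$ with all $s_B=\pm1$, and suppose that $v_\alpha=v_\beta=1$. Then $z_\alpha,z_\beta>-1$. If $\alpha$ and $\beta$ were incompatible, the claim would show that their indices lie in $J$ and that $\alpha\sim-\beta$. This would give $v_\alpha=-v_\beta$, which is false. By Lemma 2.2.1, $v\in V$.

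Now suppose that $x^+,x^-\in\mathcal K$ agree off $B$ and equal $\pm e^B$ on $B$. For $s\in[0,1]$, the vector $(x^+\boxplus x^-)\triangleleft sx^\pm$ is unchanged off $B$ and equals $\pm se^B$ on $B$. Treating one block at a time, we obtain (a).

For (c), put $e=\sum_{B\subset E}e^B$. The required vector is

$$\big(t(z_F+e)\triangleleft y\big)\boxplus\big(t(z_F-e)\triangleleft y\big).\qquad\Box$$

Define the **spread** of a finite vector $x$ by

$$\delta(x)=\max_{i,i'}\nu\big(x_i^Q-x_{i'}^Q\big).$$

If $\|\mathrm{st}\,x\|>\delta(x)$, then all coordinates of $\mathrm{st}\,x$ are equal. The next lemma applies the usual decomposition into level sets to such a vector.

**Lemma 3.1.3.** *Let $x$ be a finite vector with $\mathrm{st}\,x=\pm\eta\mathbf 1$ and $\eta>0$. There are finite numbers $\mu$, $g_h>0$, $s_h$ and nonconstant vectors $\sigma^{(h)}$ with entries $\pm1$, for $h$ in a finite and possibly empty set, such that*

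$$x^Q=\mu^Q\mathbf 1+\sum_h\big(g_h\sigma^{(h)}\big)^Q,\qquad \max_h\mathrm{st}\,g_h=\delta(x),$$

$$|\mathrm{st}\,s_h|=\eta,\qquad \mathrm{st}\big(x\boxplus(-s_h\mathbf 1)\big)=\eta\,\sigma^{(h)}.$$

*An empty maximum is $0$.*

**Proof:** Let $c_0<\dots<c_l$ be the distinct coordinates of $x$. For $h\in[l]$, let $\sigma^{(h)}_i$ be $1$ if $x_i\ge c_h$, and $-1$ otherwise. Put

$$\mu^Q=\frac{c_0^Q+c_l^Q}{2},\qquad g_h^Q=\frac{c_h^Q-c_{h-1}^Q}{2},\qquad s_h=\frac{c_{h-1}+c_h}{2}.$$

The first identity is a telescoping sum. The second follows from $c_l^Q-c_0^Q=2\sum_h g_h^Q$. The number $x_i\boxplus(-s_h)$ has the sign of $x_i-s_h$, which is $\sigma^{(h)}_i$, and its absolute value has standard part $\eta$. $\Box$

### 3.2 Combinations with Finite Terms

We now index the coordinates by $0,1,\dots,n$.

**Proposition 3.2.1.** *Let $\mathcal K\subset{}^*\mathbb R_+\times{}^*\mathbb R^n$ be a stable cone. If a family in $\mathcal K$ has value $z$ with $z_0>0$, then $z\in\mathcal K$.*

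**Proof:** We argue by induction on $n$. There is no cancellation in coordinate $0$, so $M_0=z_0$. If $n=0$, then $z=\mathrm{st}\,y^{(j)}$ for some $j$. Let $n\ge1$.

Suppose first that $M_i=0$ for some $i$. Take the vectors $x\in\mathcal K$ with $\mathrm{st}\,x_i=0$ and delete their $i$-th coordinate. This gives a stable cone. By induction, some $x\in\mathcal K$ has $\mathrm{st}\,x=z$, and so $z\in\mathcal K$.

We may therefore normalize so that $M=\mathbf 1$, and apply Lemma 3.1.2. Note that $0\in F$. We consider two cases.

*(i) No block is equal to $[n]$.* For each block $B$, the set

$$\mathcal K_B=\{(t,x)\in{}^*\mathbb R_+\times{}^*\mathbb R^B: tz_F+x\in\mathcal K\}$$

is a stable cone. Put $t=\max_j\|y^{(j)}\|$, so that $\mathrm{st}\,t=1$. By Lemma 3.1.2(c) with $E=J\setminus B$, the vectors $(t,y^{(j)}_B)$ lie in $\mathcal K_B$. The value of this family is $(1,z_B)$. By induction, $z_F+z_B\in\mathcal K$. Starting from $z_F\in\mathcal K$ and adding these vectors one by one with $\boxplus$, we obtain $z$.

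*(ii) The only block is $[n]$.* After changing signs, its vector is $(0,\mathbf 1)$. By Lemma 3.1.2(a), $\mathcal K$ contains $(1,s\mathbf 1)$ for all real $s\in[-1,1]$. Hence it contains $(|s|,s\mathbf 1)$ for every finite $s$. Write $y^{(j)}=(t_j,x^{(j)})$ and put

$$r=\max_j\delta\big(x^{(j)}\big).$$

By Lemma 3.1.2(b), $r<1$. We have $\nu(Z_i-Z_{i'})\le r$ for $i,i'\in[n]$. If $r=0$, or if $|z_i|>r$ for some $i\in[n]$, it follows that $z_1=\dots=z_n$, and so $z\in\mathcal K$.

Assume now that $r>0$ and that $|z_i|\le r$ for all $i\in[n]$. We build a new family in $\mathcal K$.

Keep $y^{(j)}$ if $\|\mathrm{st}\,x^{(j)}\|\le r$. Otherwise $\mathrm{st}\,x^{(j)}=\pm\eta\mathbf 1$ with $r<\eta\le1$, and we apply Lemma 3.1.3 to $x^{(j)}$. For each $h$,

$$\mathrm{st}\big(y^{(j)}\boxplus(|s_h|,-s_h\mathbf 1)\big)=(\tau,\eta\sigma^{(h)})\in\mathcal K,$$

where $\tau\le1$. Replace $y^{(j)}$ by the multiples $(\tau g_h/\eta,\;g_h\sigma^{(h)})$ of these vectors. Note that $\mathrm{st}\,g_h\le r<\eta$. Then add the two vectors $(1,r\mathbf 1)$ and $(1,-r\mathbf 1)$ to the family.

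On the last $n$ coordinates, the total is now $Z-\mu^Q\mathbf 1$ for some $\mu$. On these coordinates $Z$ and all the new terms have $\nu\le r$, so $|\mathrm{st}\,\mu|\le r$. Finally add $(|\mu|,\mu\mathbf 1)$.

The new family has value $z$ and size $(1,r,\dots,r)$. It has a member whose last $n$ coordinates have spread $r$. Indeed, a member attaining $r$ was either kept or replaced, and $\delta(g_h\sigma^{(h)})=\mathrm{st}\,g_h$.

Divide the last $n$ coordinates by $r$ and apply Lemma 3.1.2 to the new family. If $[n]$ were a block, then (b), applied to the member $(1,\mathbf 1)$, would force its vector to be $\pm(0,\mathbf 1)$. But then (b) would fail for the member whose spread is now $1$. So the new family falls under case (i), and $z\in\mathcal K$. $\Box$

### 3.3 Reduction to Finite Terms

In an unbounded set, a bounded combination may result from the cancellation of unbounded terms. We show that such terms can be avoided.

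**Proposition 3.3.1.** *Let $K\subset\mathbb R^N$ be a closed $\boxplus$-cone. For each $k$, let $Z^{(k)}$ be a finite sum of $q_k$-th powers of elements of $K$, and let $Z$ be the class of $(Z^{(k)})$. If $Z^{1/Q}$ is finite, then $Z$ is the total of a family of finite elements of ${}^*K$.*

**Proof:** Define the cost of a representation $Z^{(k)}=\sum_j(y^{(j)})^{q_k}$, with $y^{(j)}\in K$, as $\sum_j\|y^{(j)}\|^{q_k}$. For each $k$, choose a representation whose cost exceeds the infimum by at most $1$. Carathéodory's theorem for cones, applied to the vectors $(y^{q_k},\|y\|^{q_k})$, allows us to take exactly $N+1$ terms, some possibly zero. We obtain $y^{(1)},\dots,y^{(N+1)}\in{}^*K$ whose $Q$-th powers add up to $Z$.

Suppose that $R=\max_j\|y^{(j)}\|$ is not finite. Let $\mathcal K$ be the stable cone of finite elements of ${}^*K$. The family $u^{(j)}=y^{(j)}/R$ lies in $\mathcal K$. It has total $Z/R^Q$, value $0$, and a size $M$ with $\|M\|=1$.

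By the choice of the representations, every family in $\mathcal K$ with this total has cost at least $1-R^{-Q}\ge1/2$. Since $1/2$ is not small, its size has norm at least $1$. We shall reach a contradiction by finding a family with the same total whose size $M'$ satisfies, for each $i$,

$$M'_i<M_i\quad\text{or}\quad M'_i=M_i=0.\tag{2}$$

Condition (2) is unaffected by rescaling the coordinates, so we may assume that $M\in\{0,1\}^N$. In Lemma 3.1.2 we have $F=\emptyset$ and $J=\{i:M_i=1\}$. After changing signs, $e^B=\mathbf 1_B$ for every block. By (a), all finite multiples of $\mathbf 1_B$ lie in $\mathcal K$. By (c), an element of $\mathcal K$ stays in $\mathcal K$ when any of its blocks are replaced by zeros.

Call a block $B$ *large* for $j$ if $\|\mathrm{st}\,u^{(j)}_B\|=1$. By (b), $\delta(u^{(j)}_B)<1$, so Lemma 3.1.3 applies to $u^{(j)}_B$ with $\eta=1$. The vector $\mathrm{st}\big(u^{(j)}\boxplus(-s_h\mathbf 1_B)\big)$ of $\mathcal K$ is supported in $J$ and equals $\sigma^{(h)}$ on $B$. Erasing its other blocks shows that $\sigma^{(h)}$, extended by zeros, lies in $\mathcal K$.

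In each $u^{(j)}$, erase the large blocks, and add the corresponding vectors $g_h\sigma^{(h)}$ to the family. The total becomes $Z/R^Q-\sum_B\mu_B^Q\mathbf 1_B$ for some numbers $\mu_B$. All coordinates of $Z/R^Q$ and of the $Q$-th powers of the new members are small. Hence $|\mathrm{st}\,\mu_B|<1$. Adding the vectors $\mu_B\mathbf 1_B$ restores the total and gives a family satisfying (2). $\Box$

### 3.4 Convergence and Strict Separation

**Theorem 3.4.1.** *For a subset $C$ of $\mathbb R^n$, the following are equivalent:*

*(a) $C$ is closed and $\mathbb B$-convex;*

*(b) $C$ is closed and idempotent symmetric convex;*

*(c) $C$ is fixed, that is, $\mathrm{Lim}\,Co^p(C)=C$.*

**Proof:** We saw in Section 2.2 that (a) implies (b). If (c) holds, then $C$ is closed and $Co^\infty(A)\subset Co^\infty(C)=C$ for all $A\subset C$. This gives (a).

Assume (b), with $C\ne\emptyset$, and take $K$ from Lemma 2.2.2. Let $z=\lim z^{(k)}$, where $z^{(k)}\in Co^{p_k}(C)$ and $p_k\to\infty$. Put $q_k=2p_k+1$. Then $(1,z^{(k)})^{q_k}$ is a finite sum of $q_k$-th powers of elements of $K$. By Proposition 3.3.1, $(1,z)$ is the value of a family of finite elements of ${}^*K$. By Proposition 3.2.1, $(1,z)\in K$. Hence $z\in C$, which proves (c). $\Box$

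In particular, for any set $S$, the upper limit $Co^\infty(S)$ lies in every closed $\mathbb B$-convex set containing $S$.

**Proposition 3.4.2.** *Let $C$ and $D$ be nonempty $\mathbb B$-convex subsets of $\mathbb R^n$, with $C$ closed and $D$ compact. They are disjoint if and only if, for every large $p$, there is $a^{(p)}\in\mathbb R^n$ such that*

$$\sup_{x\in C}\langle a^{(p)},x\rangle_p<\min_{x\in D}\langle a^{(p)},x\rangle_p.$$

**Proof:** The condition is clearly sufficient. Conversely, all the sets $Co^p(D)$ lie in one cube. If they met $\mathrm{cl}\,Co^p(C)$ for infinitely many $p$, a cluster point of the common points would lie in $Co^\infty(C)\cap Co^\infty(D)=C\cap D$. So if $C\cap D=\emptyset$ and $p$ is large, the $q$-th powers of $\mathrm{cl}\,Co^p(C)$ and $Co^p(D)$ are disjoint closed convex sets, the second of which is compact. The ordinary strict separation theorem applies. $\Box$

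For a compact $\mathbb B$-convex subset $C$ of $\mathbb R^n_+$, the Hausdorff distance from $Co^p(C)$ to $C$ is $O(1/p)$. The reason is that a $\varphi_p$-sum of $n+1$ nonnegative terms is within a factor $(n+1)^{1/q}$ of their maximum. Over the whole space, the convergence can be arbitrarily slow.

**Example 3.4.3.** Let $\varepsilon_p\in\,]0,1/2]$ tend to $0$. For $v\in\,]0,1]$ and $h\in[0,1]$, put

$$\omega(v)=\min\big(\{1\}\cup\{2^{-q}/q:\varepsilon_p\ge v\}\big),\qquad\theta(h)=1-\int_0^{1-h}\omega(v)\,dv.$$

The function $\omega$ is positive and nondecreasing. So $\theta:[0,1]\to[0,1]$ is continuous, concave and increasing, with $\theta(1)=1$. In particular $t\theta(h)\le\theta(th)$ for $t\in[0,1]$. Let $C$ be the compact set of points $(x_1,x_2,h)$ such that

$$0\le h\le1,\qquad x_1,x_2\in[-\theta(h),1],\qquad x_1+x_2\ge0,\qquad\max\{x_1,x_2,h\}=1.$$

Take $(x,h),(y,h')\in C$ and $t\in[0,1]$, and put $(w,H)=(x,h)\boxplus t(y,h')$. The first three conditions hold for $(w,H)$ because $\boxplus$ is monotone and odd. If $H<1$, then $x_i=1$ for some $i$, and $ty_i\ge-\theta(H)>-1$, so $w_i=1$. Thus $C$ is $\mathbb B$-convex by Theorem 3.4.1.

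For $h=1-\varepsilon_p$ we have $1-\theta(h)\le2^{-q}/q$. The $\varphi_p$-midpoint of $(1,-\theta(h),h)$ and $(-\theta(h),1,h)$ is therefore $(m,m,h)$ with $0\le m\le1/2$. This point of $Co^p(C)$ is at distance at least $\varepsilon_p$ from $C$.

## 4 From Convergence in the Plane to Divergence in Higher Dimensions

### 4.1 The Case of the Plane

In $\mathbb R^2$, the number $\langle a,x\rangle_p$ has the sign of $a_1x_1+a_2x_2$ for every $p$. This has two consequences.

- A closed half-plane with $0$ on its boundary that contains $S$ contains every $Co^p(S)$.
- For a compact set $T$, the condition $0\in Co^p(T)$ does not depend on $p$, as one sees by strict separation.

For finite planar sets, the convexity of the limit is stated in [7, Section 3.4].

**Theorem 4.1.1.** *The limit $\mathrm{Lim}\,Co^p(S)$ exists for every $S\subset\mathbb R^2$. If $S$ is compact, this limit is the smallest closed $\mathbb B$-convex set containing $S$, and it is the closure of*

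$$P(S)=\bigcup\{Co^\infty(A):A\subset S\text{ finite}\}.$$

**Proof:** We may assume that $S$ is nonempty and closed. Put $L=\mathrm{Li}\,Co^p(S)$. Let $x,y\in L$ and $t\in[0,1]$, and choose $x^{(p)},y^{(p)}\in Co^p(S)$ converging to $x,y$.

Suppose that $x$ and $ty$ have a tie in at most one coordinate. Put $t_p=-x_i^{(p)}/y_i^{(p)}$ for large $p$ if there is a tie at $i$, and $t_p=t$ if there is none. Then $t_p\to t$, the tied coordinate cancels exactly, and (1) gives

$$\big(x^{(p)}\stackrel{p}{+}t_py^{(p)}\big)\big/\big(1\stackrel{p}{+}t_p\big)\longrightarrow x\boxplus ty.\tag{3}$$

So $x\boxplus ty\in L$. If there are two ties, then $x\boxplus ty=0$. We distinguish two cases.

*(i) Either two ties never occur, or $0\in\mathrm{cl}\,Co^p(S)$ for all $p$.* Then $L$ is closed and idempotent symmetric convex, and it contains $S$. By Theorem 3.4.1, $\mathrm{Ls}\,Co^p(S)\subset Co^\infty(L)=L$.

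*(ii) Two ties occur for some $x,y,t$, and $0\notin\mathrm{cl}\,Co^p(S)$ for some $p$.* By separation, $S$ lies in an open half-plane $a_1w_1+a_2w_2>0$. Every closed half-plane through $0$ that contains $S$ contains $y$ and $x=-ty$, so its boundary is $\mathbb Rx$. Since $x_1x_2\ne0$, we can rescale the coordinates so that $a=(1,1)$.

The directions of the points of $S$ accumulate at both $(1,-1)$ and $(-1,1)$, since otherwise the half-plane could be rotated. As $S$ is closed and misses the boundary line, these points tend to infinity. Thus $S$ is unbounded, and $\pm(1,-1)$ are recession directions of the closed convex hull of $\{w^q:w\in S\}$. It follows that, for every $p$,

$$\mathrm{cl}\,Co^p(S)=\{w:m_p\le w_1\stackrel{p}{+}w_2\le M_p\},$$

where $m_p$ and $M_p$ are the infimum and the supremum of $w_1\stackrel{p}{+}w_2$ over $S$.

If $w_1+w_2>0$, the number $2^{-1/q}(w_1\stackrel{p}{+}w_2)$ is nondecreasing in $p$. For nonnegative coordinates this is the inequality between power means. Otherwise the number is $\|w\|\big((1-\rho^q)/2\big)^{1/q}$ with $0<\rho<1$. Hence $m_p$ and $M_p$ have limits $m$ and $M$ in $[0,\infty]$.

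Let $z=\lim z^{(k)}$ with $z^{(k)}\in Co^{p_k}(S)$ and $p_k\to\infty$. We may assume that $z_1\ge|z_2|$ and that $z^{(k)}_1\stackrel{p_k}{+}z^{(k)}_2$ tends to some $c$. Then $c\in[m,M]$ and $c\le z_1$. Choose $c_p\in[m_p,M_p]$ tending to $c$.

- If $z_1+z_2>0$, then $c=z_1$, and we put $w^{(p)}=c_pz/(z_1\stackrel{p}{+}z_2)$.
- If $z_1+z_2=0$, we put $w^{(p)}=(z_1\stackrel{p}{+}c_p,\;z_2)$.

In both cases $w^{(p)}\in\mathrm{cl}\,Co^p(S)$ and $w^{(p)}\to z$. So $z\in L$, and the limit exists.

Now let $S$ be compact. Then case (i) holds. By Theorem 3.4.1, $L$ is the smallest closed $\mathbb B$-convex set containing $S$. The same applies to the finite subsets of $S$, so the directed union $P(S)$ is idempotent symmetric convex and lies in $L$.

Its closure is also idempotent symmetric convex. With at most one tie, we argue as in (3), using approximating points of $P(S)$ and $\boxplus$ in place of $\stackrel{p}{+}$. With two ties, case (i) gives $0\in Co(S)$. Then $0\in Co(A)$ for a finite $A\subset S$, hence $0\in Co^p(A)$ for all $p$, and $0\in P(S)$. Theorem 3.4.1 now gives $L\subset\mathrm{cl}\,P(S)$. $\Box$

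### 4.2 Prescribing the Sections of All the Hulls

We construct two points $u,v$ and a curve of points $w_k$ in $\mathbb R^3$ with the following property. At the exponent $q$, the points $u,v,w_q$ surround the origin in a $\varphi_p$-plane, while every $w_k$ with $|k-q|\ge2$ lies strictly on one side of this plane.

Let $s=1/32$. For real $k,q\ge1$, put

$$b_k=s\,2^{(k+1)/k^2},\qquad e_k(q)=\frac{(1+s^{2q})\,b_k^q-2s^q}{1+s^q},\qquad a_k=\big(1+e_k(k)\big)^{1/k}.$$

Put also $b_\infty=s$ and $a_\infty=1$, and define $e_\infty(q)$ by the same formula. Let

$$u=(s,1,-1),\qquad v=(1,-1,s),\qquad w_k=(-1,-b_k,a_k),$$

$$\ell_q(X)=\frac{(1-s^q)X_1+(1+s^{2q})X_2}{1+s^q}+X_3.$$

The coefficients of $\ell_q$ lie in $]0,1]$. For odd $q$, a direct computation gives

$$\ell_q(u^q)=\ell_q(v^q)=0,\qquad\ell_q(w_k^q)=a_k^q-1-e_k(q).\tag{4}$$

**Lemma 4.2.1.** *Let $k\in[1,\infty]$ and let $q$ be a positive odd integer.*

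*(a) $s\le b_k\le1/8$, $e_k(q)\le8^{-q}$ and $1\le a_k\le9/8$. Moreover $w_k\to w_\infty$ as $k\to\infty$.*

*(b) There are $\alpha_q\in[1,2]$ and $\beta_q\in[0,1]$ such that $w_q^q+\alpha_qu^q+\beta_qv^q=0$.*

*(c) If $|k-q|\ge2$, then $\ell_q(w_k^q)\ge s^q/(12q)$.*

**Proof:** For real $q\ge1$ we can write

$$e_k(q)=\frac{2s^q}{1+s^q}\,(2^\theta-1),\qquad\theta=\log_2(1+s^{2q})+\frac{q(k+1)}{k^2}-1,$$

where the middle term of $\theta$ is $0$ if $k=\infty$. The factor $2s^q/(1+s^q)$ lies between $s^q$ and $2s^q$. Also $0\le\log_2(1+s^{2q})\le1/(6q)$. For $q=k$ we have $\theta\ge1/k$, and so

$$e_k(k)\ge s^k/(2k).\tag{5}$$

(a) The bounds on $b_k$ are clear, and $e_k(q)\le b_k^q\le8^{-q}$ for all real $q\ge1$. With (5), this gives $1\le a_k\le1+8^{-k}$.

(b) By (4), the independent vectors $u^q,v^q$ span the kernel of $\ell_q$, and this kernel contains $w_q^q$. The first two coordinates give $\alpha_q=(1+b_q^q)/(1+s^q)$ and $\beta_q=1-\alpha_qs^q$.

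(c) Suppose first that $k\ge q+2$. Since $(k+1)/k^2$ is decreasing,

$$\theta\le\frac1{6q}-\frac{q+4}{(q+2)^2}\le\frac1{6q}-\frac1{3q}=-\frac1{6q}.$$

As $2^{-x}\le1-x/2$ on $[0,1]$, we get $e_k(q)\le-s^q/(12q)$. We conclude by (4) and $a_k\ge1$.

Suppose next that $q=k+r$ with $r\ge2$. Then $\theta\le(2+2r)/k\le3r/k$. By convexity, $2^\theta-1\le(8^r-1)/k$. Hence

$$e_k(q)\le\frac{2s^k(8s)^r}{k}\le\frac{s^k}{8k}.$$

By (5), $a_k^q-1\ge a_k^k-1\ge s^k/(2k)$. So $\ell_q(w_k^q)\ge3s^k/(8k)\ge s^q/(12q)$. $\Box$

For $A\subset\mathbb R^d\times\mathbb R^3$, write $A|_0=\{x\in\mathbb R^d:(x,0)\in A\}$. If $S$ is compact, the sections $Co^p(S)|_0$ are compact, uniformly bounded and $\varphi_p$-convex. The next result shows that they satisfy no other constraint.

**Theorem 4.2.2.** *Let $d\ge0$ and $R>0$. For each $p\in\mathbb N$, let $K_p\subset[-R,R]^d$ be a compact $\varphi_p$-convex set, possibly empty. There is a compact set $S\subset\mathbb R^d\times\mathbb R^3$ such that*

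$$Co^p(S)|_0=K_p\quad\text{for every }p,$$

$$\big(\mathrm{Li}\,Co^p(S)\big)|_0=\mathrm{Li}\,K_p,\qquad\big(\mathrm{Ls}\,Co^p(S)\big)|_0=\mathrm{Ls}\,K_p.$$

*The statement is false, for every $d$, if $\mathbb R^3$ is replaced by $\mathbb R^2$.*

**Proof:** Put $\kappa_q=1+\alpha_q+\beta_q\le4$ and

$$S=\big(\{0\}\times\{u,v\}\big)\;\cup\;\bigcup_{p\in\mathbb N}\big(\kappa_q^{1/q}K_p\times\{w_q\}\big)\;\cup\;\big([-4R,4R]^d\times\{w_\infty\}\big).$$

This set is compact by Lemma 4.2.1(a). For $x\in K_p$, combine the $q$-th powers of $(\kappa_q^{1/q}x,w_q)$, $(0,u)$ and $(0,v)$ with weights proportional to $1,\alpha_q,\beta_q$. By Lemma 4.2.1(b), this gives $(x,0)\in Co^p(S)$.

Let $c=2^{14}$. The three equalities will follow from this estimate, which is uniform in $p$:

$$(x,y)\in Co^p(S),\quad\|y\|<1/c\quad\Longrightarrow\quad K_p\ne\emptyset\ \text{ and }\ \mathrm{dist}(x,K_p)\le8cR\|y\|.\tag{6}$$

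Let $(x,y)\in Co^p(S)$. Grouping the terms of a convex combination, we have

$$x^q=\lambda\kappa_qX+\varepsilon X',\qquad y^q=\lambda w_q^q+\lambda'u^q+\lambda''v^q+\varepsilon W.$$

Here $\lambda,\lambda',\lambda'',\varepsilon$ are nonnegative with sum $1$. The vector $X$ is the $q$-th power of a point of $K_p$, and the terms in $\lambda$ are absent if $K_p=\emptyset$. We have $\|X'\|\le(4R)^q$. The vector $W$ is a convex combination of vectors $w_k^q$ with $|k-q|\ge2$, so $\|W\|\le2^q$.

Applying $\ell_q$ to $y^q$ and using Lemma 4.2.1(c), we get $\varepsilon s^q/(12q)\le3\|y\|^q$. Hence

$$\varepsilon\le36q\,(32\|y\|)^q\le(c\|y\|)^q.$$

Put $\xi=\lambda'-\lambda\alpha_q$ and $\zeta=\lambda''-\lambda\beta_q$. Then $\xi u^q+\zeta v^q=y^q-\varepsilon W$. The first and third coordinates show that the left side has norm at least $\frac12\max\{|\xi|,|\zeta|\}$. Since $1-\lambda\kappa_q=\xi+\zeta+\varepsilon$, we obtain

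$$|1-\lambda\kappa_q|\le\varepsilon+4\big(\|y\|^q+2^q\varepsilon\big)\le184q\,(64\|y\|)^q\le(c\|y\|)^q.\tag{7}$$

If $\|y\|<1/c$, then $\lambda>0$, so $K_p\ne\emptyset$. Moreover $\|x^q-X\|\le2(4cR\|y\|)^q$. For real numbers and odd $q$ one has $|\rho-\rho'|^q\le2^{q-1}|\rho^q-\rho'^q|$. Hence $\|x-X^{1/q}\|\le8cR\|y\|$, which proves (6).

Finally, let $S\subset\mathbb R^d\times\mathbb R^2$ be compact, with projection $T$ on $\mathbb R^2$. The section of $Co^p(S)$ is nonempty exactly when $0\in Co^p(T)$. By Section 4.1, this does not depend on $p$. So a sequence with both empty and nonempty terms cannot be obtained. $\Box$

**Proposition 4.2.3.** *For every $P\subset\mathbb N$, the compact set*

$$S_P=\{u,v,w_\infty\}\cup\{w_{2p+1}:p\in P\}\subset\mathbb R^3$$

*satisfies $0\in Co^p(S_P)$ for $p\in P$, and $\mathrm{dist}(0,Co^p(S_P))\ge2^{-14}$ for $p\notin P$. Consequently, $\mathrm{Lim}\,Co^p(S)$ exists for every compact $S\subset\mathbb R^n$ if and only if $n\le2$.*

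**Proof:** Apply the preceding construction and (6) with $d=0$, taking $K_p$ nonempty exactly when $p\in P$. If $P$ and its complement are infinite, then $0$ lies in the upper limit but not in the lower limit. For $n>3$, append zero coordinates. For $n\le2$, use Theorem 4.1.1, viewing $\mathbb R$ as a coordinate axis of $\mathbb R^2$. $\Box$

### 4.3 Two Examples and some Implications

Divergence is excluded for tame sets by a standard o-minimality argument. See [1] for related uses of o-minimality in dequantization. We use the fact that the real field with exponentiation and restricted analytic functions is o-minimal [13, 9]. In particular, every function of one variable definable in it is eventually monotone.

**Proposition 4.3.1.** *If $S\subset\mathbb R^n$ is semialgebraic, or compact and subanalytic, then $\mathrm{Lim}\,Co^p(S)$ exists.*

**Proof:** Assume that $S\ne\emptyset$. Define the hulls for all real $q\ge1$ by means of the signed powers $\mathrm{sgn}(\lambda)|\lambda|^q$. By Carathéodory's theorem, the distance from a given point to the hull is a definable function of $q$. It is bounded and eventually monotone, so it converges. Hence the upper and lower limits agree. $\Box$

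The first example shows that analyticity cannot be weakened to smoothness.

**Example 4.3.2.** Let $\psi:\mathbb R\to[0,1]$ be smooth and $8$-periodic, with $\psi(1)=0$ and $\psi=1$ on $[3,7]$. For $k\ge1$ put

$$\tilde w_k=\big(-1,\,-b_k,\;a_k+\psi(k)2^{-k}\big),$$

and let $\tilde w_\infty=w_\infty$. In the parameter $t=1/k\in[0,1]$, these points form an embedded $C^\infty$ arc $\Gamma$. Indeed, $s^{1/t}$ and $\psi(1/t)2^{-1/t}$ extend smoothly to $t=0$, and $b_k=s2^{t+t^2}$ has a positive derivative. Let $S=\{u,v\}\cup\Gamma$.

If $q\equiv1\pmod8$, then $w_q\in\Gamma$, so $0\in Co^p(S)$.

If $q\equiv5\pmod8$, then $\ell_q(\tilde w_k^q)\ge s^q/(12q)$ for every $k$. For $|k-q|\ge2$ this follows from Lemma 4.2.1(c). For $|k-q|<2$ we have $\psi(k)=1$, so $\ell_q(\tilde w_k^q)\ge2^{-q-2}-8^{-q}\ge8^{-q}$. Since $\|\tilde w_k\|\le2$, estimate (7) applies with $\lambda=0$ and gives $\mathrm{dist}(0,Co^p(S))\ge2^{-14}$.

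Hence $Co^p(S)$ has no limit.

The second example shows that, even when the limit exists, it need not be the closure of the union of the limit polytopes of $S$.

**Example 4.3.3.** Let $S\subset\mathbb R^3$ consist of the point $(1,-1,-1)$ and the two ordinary segments

$$(-1,\,1+\tau,\,1-2\tau),\qquad(-1,\,1-2\tau,\,1+\tau),\qquad0\le\tau\le\tfrac12.$$

The limit exists by Proposition 4.3.1. Each point of $S$ satisfies $2x_1^q+x_2^q+x_3^q\ge0$ for all large $q$. So for finite $A\subset S$, the set $Co^\infty(A)$ misses the open negative orthant. The closure of the union of these sets misses it too.

Now take $\tau=1/(4q)$. The midpoint of the $q$-th powers of the two corresponding points is $(-1,\gamma,\gamma)$, where

$$0<\gamma\le\tfrac12\big(e^{1/4}+e^{-1/2}\big)<0.95.$$

Combine it with $(1,-1,-1)$, giving the latter the weight $(1+\gamma)/(3+\gamma)$. The result is $-\rho\mathbf 1$, with $\rho=(1-\gamma)/(3+\gamma)\in[1/80,1]$. Thus $-\rho^{1/q}\mathbf 1\in Co^p(S)$, and

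$$(-1,-1,-1)\in\mathrm{Lim}\,Co^p(S).$$

Therefore the multiary formula of [7], applied to all finite subsets and followed by closure, describes the limit of every compact planar set, but already fails to do so for a point and two segments in $\mathbb R^3$.
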